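# A PERRON TYPE THEOREM WITHOUT SMALL SOLUTIONS FOR SYSTEMS WITH AN INVERTIBLE COEFFICIENT AT THE LARGEST DELAY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Perron type theorem for perturbed linear functional differential equations is an alternative: a solution either has a strict Lyapunov exponent equal to the real part of a characteristic zero, or decays faster than every exponential. We give conditions that exclude the second possibility for all solutions that are not eventually zero. The coefficient $A$ of the largest delay is assumed invertible, and the Volterra kernel, if present, is an exponential polynomial. For perturbations acting through a fixed distribution of delays, coefficients of order $o(t^{-\nu/2})$ suffice, where $\nu$ is the largest multiplicity of an eigenvalue of $A$. For every $\nu$, an example shows that $O(t^{-\nu/2})$ does not suffice. For $\dot x(t)=(I+\tilde A(t))x(t-1)$ it suffices that $\limsup\sqrt t\,\|\tilde A(t)\|<1$, and $1$ is the best constant valid in all dimensions. For perturbations bounded only by the supremum norm, exponential decay suffices, and so does an explicit power decay when the largest delay is isolated.

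**Keywords.** Time-delay systems, Perron type theorem, Small solutions, Lyapunov exponents, Carleman estimates.

## 1. Introduction

When the parameters of a time-delay system converge, one wants to read the growth rates of its solutions from the limiting equation. Pituk [1] proved that this is possible for perturbations with $|f(t,x_t)|\le\gamma(t)|x_t|_\infty$ and $\int_t^{t+1}\gamma\to0$. The exceptions are the *small* solutions, which decay faster than every exponential. De la Sen [2, Theorem 2.1] states this alternative for point, distributed and Volterra-type delays. Other versions treat infinite delay, nonautonomous linear parts, partial functional equations and positive solutions [3–6]. The characteristic zeros say nothing about a small solution, so it matters whether such solutions exist.

For linear autonomous equations with bounded delay, small solutions vanish in finite time [7, 8]. For nonautonomous equations, they have been excluded in scalar and cyclic problems under sign conditions on the feedback [9–11]. We also recall such a result for scalar equations with point shifts and exponentially convergent coefficients [12]. We know of no earlier result for general systems under a power rate of convergence, and none that identifies the critical rate.

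This paper finds that rate for perturbations acting through a fixed distribution of delays, when the coefficient of the largest delay is invertible. It also gives sufficient rates for the supremum-norm perturbations of [1, 2], which are optimal for a class of single-delay systems. No sign structure or commensurability of delays is needed. Compared with [2], we restrict the Volterra kernel to exponential polynomials and allow no additive constant in the bound on $f$. Remark 2.2 shows that the stronger conclusion fails if these restrictions are simply dropped.

Several ideas come from unique continuation for partial differential equations. These are the use of spectral gaps [13], convex weights [14], Malgrange's division argument (see [15]), and the construction of fast decay by passing between successive modes [16]. See [17] for recent thresholds in the elliptic setting. The proof of Lemma 3.4 follows the pattern of the Landau–Kolmogorov inequality.

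**Notation.** Time is scaled so that the largest delay is $1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $x_t(\theta)=x(t+\theta)$. For $\phi\in\mathcal C:=C([-1,0],\mathbf C^n)$ and a probability measure $\kappa$ on $[0,1]$,
$$|\phi|_\infty=\max|\phi|,\qquad |\phi|_\kappa=\Big(\int|\phi(-\theta)|^2d\kappa(\theta)\Big)^{1/2}\le|\phi|_\infty .$$
A function $x$ is *small* if $e^{bt}x(t)\to0$ as $t\to\infty$ for every $b$. It is *trivial* if it vanishes for all large $t$. The class $\mathcal S$ consists of the $C^1$ functions $u$ on $\mathbf R$ that vanish near $-\infty$ and have $u,\dot u$ small. We put $\hat u(s)=\int_{\mathbf R}e^{-st}u(t)dt$ and $Su(t)=\dot u(t+1)$. Positive constants $C,c$ may change from line to line.

## 2. Problem statement and first results

Consider the limiting equation and its perturbation:
$$\dot x(t)=\int_{[0,1]}d\eta(\theta)\,x(t-\theta)+\int_0^tV(t-s)x(s)\,ds,\tag{2.1}$$
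$$\dot x(t)=\int_{[0,1]}d\eta(\theta)\,x(t-\theta)+\int_0^tV(t-s)x(s)\,ds+f(t,x_t).\tag{2.2}$$
Solutions are continuous on $[-1,\infty)$ and satisfy the equation for $t\ge0$. The standing hypotheses are as follows.

**H.1.** $\eta$ is a finite $n\times n$ matrix Borel measure, and $A:=\eta(\{1\})$ is invertible.

**H.2.** $V$ is zero or an exponential polynomial. In the latter case we fix a minimal realization $V(t)=B_1e^{tB}B_2$. If $V=0$, all terms containing $B$ are omitted.

**H.3.** $f:[0,\infty)\times\mathcal C\to\mathbf C^n$ is continuous.

The *characteristic zeros* are the zeros of the entire function $\det(sI-B)\det\Delta(s)$, where
$$\Delta(s)=sI-\int_{[0,1]}e^{-s\theta}d\eta(\theta)-B_1(sI-B)^{-1}B_2 .$$
We say that (2.1) has *gap* $\delta\in(0,1]$ if $\eta$ vanishes on $(1-\delta,1)$. Every equation with finitely many point delays has a gap. We call (2.1) *pure* if it is $\dot x(t)=Ax(t-1)$.

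Let $\nu$ be the largest algebraic multiplicity of an eigenvalue of $A$. For a pure equation we use instead the possibly smaller value given by the size of the largest Jordan block of $A$.

**Theorem 2.1.** *There is $c_0>0$, depending only on (2.1), with the following property. Let $x$ be a nontrivial solution of (2.2), and let $\kappa$ be a probability measure on $[0,1]$. Suppose that one of the following holds for all large $t$:*

*(i) $|f(t,x_t)|\le c_0\,t^{-\nu/2}|x_t|_\kappa$.*

*(ii) Equation (2.1) is pure, $A$ is normal, and $|A^{-1}f(t,x_t)|\le c_1t^{-1/2}|x_t|_\kappa$ with $c_1<1$.*

*(iii) $|f(t,x_t)|\le Ct^{-p}|x_t|_\infty$, where either (2.1) has gap $\delta$ and $p>\nu^2/(2\delta)$, or (2.1) is pure and $p>\nu/2$.*

*(iv) $|f(t,x_t)|\le Ce^{-pt}|x_t|_\infty$ with $p>0$.*

*Then the strict Lyapunov exponent*
$$\mu(x)=\lim_{t\to\infty}t^{-1}\log|x_t|_\infty$$
*exists, is finite, and is the real part of a characteristic zero. In particular, $x$ is not small.*

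*Proof.* We use the following results of [1]. Let $z$ solve $\dot z=\mathcal Lz_t+F(t,z_t)$ on a half-line, with bounded delay, $\mathcal L$ bounded and linear, and $F$ continuous. Suppose that $|F(t,z_t)|\le\gamma(t)|z_t|_\infty$, where $\gamma$ is continuous and $\int_t^{t+1}\gamma\to0$. Then either $z$ is small, or $\mu=\lim t^{-1}\log|z_t|_\infty$ exists and is the real part of an eigenvalue of the linear equation. In the latter case $z_t=z_t^0+o(|z_t^0|_\infty)$, where $z_t^0$ is the projection of $z_t$ on the finite-dimensional generalized eigenspace $P_0$ of the eigenvalues with real part $\mu$.

Apply this to $z=(x,y)$, where $y(t)=\int_0^te^{(t-s)B}B_2x(s)ds$. The Volterra term equals $B_1y$, and $\dot y=By+B_2x$. So $z$ solves a system with bounded delay whose eigenvalues are the characteristic zeros.

Suppose that $z$ is not small. An element of $P_0$ generates an exponential polynomial solution of the linear system. If its $x$-component vanishes on $[-1,0]$, then that component vanishes identically. It follows that $\dot y=By$ and $B_1y=0$, so $y=0$ by observability. Thus taking the $x$-component is injective on $P_0$. This gives $c|z_t|_\infty\le|x_t|_\infty\le|z_t|_\infty$ for large $t$, and the assertion follows.

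Suppose that $z$ is small. Then $\dot x$ is small, and $y(t)=-\int_t^\infty e^{(t-s)B}B_2x(s)ds$. Extend $V$ to negative times by its formula, and define
$$Ru(t)=\int_{[0,1)}d\eta(\theta)u(t+1-\theta)-\int_1^\infty V(1-\theta)u(t+\theta)d\theta=:\int_{(0,\infty)}d\rho(\theta)\,u(t+\theta).$$
With $P=S-A-R$, we obtain
$$x,\dot x\ \text{are small},\qquad Px(t)=f(t+1,x_{t+1})\quad\text{for large }t.\tag{2.3}$$
Theorems 3.2 and 3.5 below show that (2.3), together with any of (i)–(iv), forces $x$ to be trivial. This is a contradiction. □

**Remark 2.2.** The restrictions on the equation cannot be dropped.

(a) The function $e^{-t^2}$ solves the classical example $\dot x(t)=-2te^{1-2t}x(t-1)$. Here (iv) holds, but $A=0$.

(b) The same function solves $\dot x(t)=x(t-1)+f(t)$ with $f$ bounded. So no additive constant can be allowed in (i)–(iv).

(c) Let $x(t)=e^{-t^2}$ for $t\ge0$ and $x(t)=1-t^2$ on $[-1,0]$. The equation $V(t)+\int_0^t\dot x(t-s)V(s)ds=\ddot x(t)-\dot x(t-1)$ has a continuous, exponentially bounded solution $V$. Integration gives $\dot x(t)=x(t-1)+\int_0^tV(t-s)x(s)ds$. So without H.2 the conclusion can fail even for $f=0$. □

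Put $\omega(\tau)=\int e^{-\tau\theta}d|\rho|(\theta)$. This is finite for $\tau>\|B\|$ and tends to $0$ as $\tau\to\infty$. If (2.1) has gap $\delta$, then $\omega(\tau)=O(e^{-\delta\tau})$. For $u\in\mathcal S$ and $\operatorname{Re}s<-\|B\|$ we have $\widehat{Pu}=D\hat u$, where
$$D(s)=e^s\Delta(s)=se^sI-A-\int e^{s\theta}d\rho(\theta).$$
Let $d(s)$ be the minimum of $1$ and the distance from $s$ to the set of characteristic zeros.

**Lemma 2.3.** *There is $\tau_1>\|B\|+3$ such that the following hold for $\operatorname{Re}s\le-\tau_1$:*

*(i) The closed disc of radius $2$ about $s$ contains at most $n$ characteristic zeros.*

*(ii) $\|D(s)^{-1}\|\le Cd(s)^{-\nu}$.*

*(iii) $\|D(s)^{-1}\|\le2/|se^s|$ whenever $|se^s|\ge C$.*

*Consequently, for large $\tau$ the strip $|\operatorname{Re}s+\tau|\le3$ contains at most $Ce^\tau$ characteristic zeros.*

*Proof.* Property (iii) follows from a Neumann series. For (i) and (ii), it suffices to show that every sequence with $\operatorname{Re}s_j\to-\infty$ has a subsequence along which they hold. We may assume that $s_je^{s_j}\to z_*\in\mathbf C\cup\{\infty\}$. The case $z_*=\infty$ is covered by (iii).

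Otherwise $D(s_j+z)\to z_*e^zI-A$ uniformly for $|z|\le3$. The determinant of the limit is not identically zero, by H.1. Since $e^z$ is injective on this disc, that determinant has at most $n$ zeros there, counted with multiplicity. Hurwitz's theorem gives (i).

Let $m$ be the order of vanishing of the limiting determinant at $0$. It is at most the largest algebraic multiplicity of an eigenvalue of $A$. On a fixed small disc about $0$, the function $\det D(s_j+z)$ is a monic polynomial of degree $m$ times a function bounded away from zero, uniformly for large $j$. Hence $|\det D(s_j)|\ge c\,d(s_j)^m$, and Cramer's rule gives (ii) with the algebraic multiplicity.

For a pure equation, apply the scalar case to each $se^s-a$, where $a$ is an eigenvalue of $A$. This gives $|se^s-a|\ge c\,d(s)$, and the Jordan form gives (ii) with the size of the largest block.

Finally, the zeros in the strip satisfy $|s|\le Ce^\tau$ by (iii), so (i) bounds their number. □

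## 3. Asymptotic behavior of small solutions

In this section $x$ satisfies (2.3). For large $T$, we *truncate* $x$ by multiplying it by a smooth function that equals $0$ on $(-\infty,T]$ and $1$ on $[T+1,\infty)$. The product $u$ belongs to $\mathcal S$, and
$$Pu(t)=f(t+1,x_{t+1})\quad(t\ge T+1),\qquad |Pu(t)|\le C_Te^{-\tau_1t}\quad(t\in\mathbf R).\tag{3.1}$$
Constants $C_T$ may depend on $x$ and $T$, but not on the large parameters $\tau$ and $\lambda$ used below.

We first treat conditions (i) and (ii). Put
$$H_u(\tau)=\int e^{2\tau t}|u(t)|^2dt=\frac1{2\pi}\int|\hat u(-\tau+i\xi)|^2d\xi .$$
For $\beta>2$, $Q\ge1$ and large $\lambda$, define
$$q(\tau)=Qe^{\beta(\tau-\lambda)},\qquad w(\tau)=e^{-q(\tau)}.$$

**Lemma 3.1.** *(i) Let $\beta=3$ and $Q=1$. There is $C_0$, depending only on (2.1), such that for every large $\lambda$ there is $\Lambda\ge\lambda+2$ with*
$$\int_\lambda^\Lambda wH_u\,d\tau\le C_0\int_{\lambda-1}^\Lambda q^\nu wH_{Pu}\,d\tau\qquad(u\in\mathcal S).\tag{3.2}$$

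*(ii) Let (2.1) be pure and $A$ normal, so that $\nu=1$. For all $\beta>2$ and $\varepsilon>0$ there is $Q$ such that the same statement holds with $A^{-1}P$ in place of $P$ and with $C_0=(1+\varepsilon)\beta^2/4$.*

*Proof.* By the count in Lemma 2.3, there are arbitrarily large $\Lambda$ for which the strip $|\operatorname{Re}s+\Lambda|\le ce^{-\Lambda}$ contains no characteristic zero. Since $\beta>2$, we have $q(\Lambda-1)^{-1/2}=o(e^{-\Lambda})$. Given $J$ and $\lambda$, we can therefore choose $\Lambda\ge\lambda+2$ so that
$$\text{no characteristic zero satisfies }\ |\operatorname{Re}s+\Lambda|\le Jq(\Lambda-1)^{-1/2}.\tag{3.3}$$

(i) Let $\operatorname{Re}s_0\le-\tau_1-1$ and $0<r\le1$. By Lemma 2.3(i), the radii in $[r/2,r]$ whose circles about $s_0$ stay at distance at least $r/(8n)$ from all characteristic zeros form a set of measure at least $r/4$. On these circles $\|D^{-1}\|\le Cr^{-\nu}$. Averaging the sub-mean value inequality over them gives, for every entire vector function $F$,
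$$|F(s_0)|^2\le Cr^{-2\nu-2}\iint_{|s-s_0|\le r}|DF|^2 .\tag{3.4}$$

Take $J=2$, $\tau\in[\lambda,\Lambda]$, $s_0=-\tau+i\xi$ and $r=r(\tau)=q(\tau)^{-1/2}$. For $|\tau'-\tau|\le r$, Taylor's formula gives
$$q(\tau')=q(\tau)+\beta q(\tau)(\tau'-\tau)+O(1).$$
Apply (3.4) to $F(s)=\hat u(s)\exp\big(\tfrac12\beta q(\tau)(s-s_0)\big)$ and integrate in $\xi$. The result is
$$w(\tau)H_u(\tau)\le\frac C{r(\tau)}\int_{|\tau'-\tau|\le r(\tau)}(q^\nu wH_{Pu})(\tau')\,d\tau'.$$
Integrate this over those $\tau$ with $\tau+r(\tau)\le\Lambda$. Since $r(\tau)$ and $r(\tau')$ are comparable, Fubini's theorem bounds their contribution by the right side of (3.2).

For the remaining $\tau$, condition (3.3) gives $d(-\tau+i\xi)\ge r(\tau)$ for all $\xi$. Then $H_u(\tau)\le Cq(\tau)^\nu H_{Pu}(\tau)$ by Lemma 2.3(ii). This proves (i).

(ii) By unitary diagonalization it suffices to treat the scalar symbols $D_a(s)=se^s/a-1$, where $a$ is an eigenvalue of $A$. Now put $r(\tau)=2/(\beta\sqrt{q(\tau)})$, so that $q''r^2=4$. We choose a large number $L$, then large $Q$ and $\lambda$, and finally $\Lambda$ satisfying (3.3) with $J=L$.

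About each zero $\zeta$ of $D_a$ with $\tau_\zeta:=-\operatorname{Re}\zeta\in[\lambda-\frac12,\Lambda]$, draw the disc of radius $Lr(\tau_\zeta)$. For large $Q$ we have $Lr\le\frac12$ on $[\lambda-\frac12,\infty)$. The discs are then disjoint, by the scalar case of Lemma 2.3(i). By (3.3), they lie in the strip $\lambda-1\le-\operatorname{Re}s\le\Lambda$.

Let $s$ lie outside the discs, with $\tau=-\operatorname{Re}s\in[\lambda,\Lambda]$. Its distance from any zero $\zeta$ of $D_a$ is at least $e^{-\beta/4}Lr(\tau)$. This is clear if $|\tau_\zeta-\tau|\ge\frac12$. Otherwise it follows from the choice of radii when $\tau_\zeta\le\Lambda$, and from (3.3) when $\tau_\zeta>\Lambda$. For large $L$, the scalar case of Lemma 2.3(ii) therefore gives
$$|D_a(s)|\ge r(\tau).\tag{3.5}$$

Inside a disc write $s=\zeta+r_\zeta z$, where $r_\zeta=r(\tau_\zeta)$ and $|z|\le L$. Note that $D_a(\zeta+h)=(1+h/\zeta)e^h-1$. Uniformly over the discs, as $Q,\lambda\to\infty$,
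$$D_a(s)=(1+o(1))\,r(\tau)z,\qquad q(\tau)=q(\tau_\zeta)-q'(\tau_\zeta)r_\zeta\operatorname{Re}z+2(\operatorname{Re}z)^2+o(1).$$
Since $2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}z^2$, we get $w=(1+o(1))e^{-|z|^2}|E(z)|^2$ for an entire function $E$.

Put $m_j=\iint_{|z|\le L}|z|^{2j}e^{-|z|^2}$. The ratios $m_{j+1}/m_j$ increase with $j$, by the Cauchy–Schwarz inequality, and $m_1/m_0\to1$ as $L\to\infty$. By orthogonality of the monomials, every entire $F$ satisfies
$$\iint_{|z|\le L}|zF|^2e^{-|z|^2}\ge\frac{m_1}{m_0}\iint_{|z|\le L}|F|^2e^{-|z|^2}.$$
Take $F=E\hat u$. With the parameters chosen large in the stated order, each disc satisfies
$$\iint w|\hat u|^2\le(1+\varepsilon)\iint r^{-2}w|D_a\hat u|^2.$$
Sum over the discs and use (3.5) outside them. Since $r^{-2}=\beta^2q/4$, this proves (ii). □

**Theorem 3.2.** *If $x$ satisfies (2.3) and condition (i) or (ii) of Theorem 2.1, with $c_0=C_0^{-1/2}$ in case (i), then $x$ is trivial.*

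*Proof.* Let $u$ be the truncation of $x$. In case (i), put $g=Pu$ and $c_*=c_0$. In case (ii), put $g=A^{-1}Pu$ and $c_*=c_1$, and choose $\beta>2$ and $\varepsilon>0$ with $(1+\varepsilon)c_1^2\beta/2<1$. In both cases there is $\vartheta$ with
$$C_0c_*^2(2/\beta)^\nu<\vartheta<1 .$$
Let $I$ be the left side of (3.2), which is finite, and put $W(t)=\int_{-\infty}^\Lambda we^{2\tau t}d\tau$. Since $w'=-\beta qw$, integration by parts gives, for $t>0$ and $j\ge0$,
$$\int_{-\infty}^\Lambda q^{j+1}we^{2\tau t}d\tau\le\Big(\frac{2t}\beta+j\Big)\int_{-\infty}^\Lambda q^jwe^{2\tau t}d\tau .$$
The boundary term at $\Lambda$ is negative and has been dropped. Hence $\int_{-\infty}^\Lambda q^\nu we^{2\tau t}d\tau\le(2t/\beta+\nu)^\nu W(t)$.

Split the integral defining $H_g$ at $t=T+1$. By (3.1), the part over $t\le T+1$ is at most $C_Te^{2\tau(T+1)}$. It contributes at most $C_Te^{2\lambda(T+1)}$ to (3.2). On the other part, $|g(t)|\le c_*t^{-\nu/2}|u_{t+1}|_\kappa$. For large $T$, independent of $\lambda$, we obtain
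$$\begin{aligned}I&\le C_Te^{2\lambda(T+1)}+\vartheta\int_{T+1}^\infty W(t)|u_{t+1}|_\kappa^2\,dt\\&\le C_Te^{2\lambda(T+1)}+\vartheta\int_{-\infty}^\Lambda w(\tau)\max(1,e^{-2\tau})H_u(\tau)\,d\tau .\end{aligned}$$

Because $u$ vanishes before $T$, we have $H_u(\tau)\le e^{-2T(\tau'-\tau)}H_u(\tau')$ for $\tau\le\tau'$. So the last integral is at most $C_T+H_u(\lambda)/(2T)+I$. Also $I\ge w_1H_u(\lambda)$, where $w_1=\exp(-Qe^\beta)$ does not depend on $\lambda$.

Fix $T$ so large that also $\vartheta\big(1+1/(2Tw_1)\big)<1$. The terms containing $I$ can then be absorbed, and
$$H_u(\lambda)\le C_Te^{2\lambda(T+1)}\quad\text{for all large }\lambda .$$
Letting $\lambda\to\infty$ shows that $u=0$ on $(T+1,\infty)$. □

For conditions (iii) and (iv) we use two steps. The first shows that a small solution must decay at a definite rate. The second shows that a nontrivial solution cannot decay so fast.

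**Lemma 3.3.** *Let $x$ satisfy (2.3), and let $|f(t,x_t)|\le\gamma(t)|x_t|_\infty$ for large $t$. Let $p>0$.*

*(i) If $\gamma(t)=Ct^{-p}$, then $x(t)=O(e^{-bt\log t})$ for every $0<b<p/\nu$.*

*(ii) If $\gamma(t)=Ce^{-pt}$, then $x(t)=O(e^{-bt^2})$ for some $b>0$.*

*Proof.* Fix $\nu'>\nu$ and put $\vartheta=\nu/\nu'$. Let $j$ be a large integer and $K=e^j$. At most $CK$ characteristic zeros $\zeta$ satisfy $|\operatorname{Re}\zeta+j|\le3$. Since $\vartheta<1$, averaging over $[j,j+1]$ gives a point $\tau$ in this interval with
$$\sum_\zeta|\tau+\operatorname{Re}\zeta|^{-\vartheta}\le CK .$$
Call such points *admissible*. For $l\ge1$ it follows that
$$\int_{|\xi|\le CK}d(-\tau+i\xi)^{-2l}d\xi\le CK+C\sum_\zeta|\tau+\operatorname{Re}\zeta|^{1-2l}\le CK^{(2l-1)/\vartheta}.$$

Put $G(\xi)=D(-\tau+i\xi)^{-1}$. Lemma 2.3 and Cauchy's estimate give $\|G\|\le Cd^{-\nu}$ and $\|G'\|\le Cd^{-\nu-1}$. They also bound both norms by $CK/|\xi|$ for $|\xi|\ge CK$. Taking $l=\nu$ and $l=\nu+1$, we find
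$$\|G\|_{L^2}\|G'\|_{L^2}\le CK^{2\nu'}.$$
Carlson's inequality $\|k\|_{L^1}^2\le C\|k\|_{L^2}\|tk\|_{L^2}$ now shows that the inverse Fourier transform of $G$ has $L^1$ norm at most $CK^{\nu'}$. Hence, for a fixed truncation $u$ of $x$,
$$\sup_te^{\tau t}|u(t)|\le C_1e^{\nu'\tau}\sup_te^{\tau t}|Pu(t)|.$$

Choose $T_\tau\ge T+1$ so that $C_1e^{\nu'\tau}\gamma(t+1)\le\frac12$ for $t\ge T_\tau$. By (3.1), the times $t\ge T_\tau$ contribute at most half of the left side. The other times contribute at most $C_Te^{\tau(T_\tau+\nu')}$. Therefore
$$|u(t)|\le C_Te^{-\tau(t-T_\tau-\nu')}.$$

In case (i) we can take $T_\tau=Ce^{\nu'\tau/p}$. Choose $b'>b$ and $\nu'>\nu$ with $b'\nu'<p$, and take an admissible $\tau=b'\log t+O(1)$. Then $T_\tau=o(t)$, and the claim follows. In case (ii), take $T_\tau=\nu'\tau/p+C$ and an admissible $\tau=pt/(2\nu')+O(1)$. □

For $\lambda\ge0$ we consider two kinds of convex weight on $[1,\infty)$, each with an exponent $\alpha$:

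- (W1) $\varphi(t)=\lambda t+bt\log t$, with $b>\frac12$ and $\alpha>\frac12$.
- (W2) $\varphi(t)=\lambda t+bt^2$, with $b>0$ and $\alpha=0$.

Write $[v]_m=\sup_{t\ge1}t^me^{\varphi(t)}|v(t)|$.

**Lemma 3.4.** *In either case there are $C$ and $T_1\ge2$, independent of $\lambda$, such that*
$$[u]_0\le C\,[(S-A)u]_{\nu\alpha}$$
*for every $u\in\mathcal S$ that vanishes on $(-\infty,T_1]$ and has $[u]_m<\infty$ for all $m$.*

*Proof.* It suffices to prove, for scalar $u$ and fixed $a\ne0$ and $m\ge0$, that
$$[u]_m\le C[g]_{m+\alpha},\qquad g=(S-a)u.\tag{3.6}$$
Indeed, in a Jordan block the system $(S-A)u=g$ reads $(S-a)u_i=g_i+u_{i+1}$, with the last term absent in the last row. Applying (3.6) to $u_i$ with $m=(i-1)\alpha$ gives the lemma.

Fix a large $t$ and put $\tau=\varphi'(t)$ and $K=|a|e^\tau$. Let $N$ be an integer with
$$2\le N\le t/2,\qquad K\ge2N(\tau+1).\tag{3.7}$$
For $0\le j\le2N$, let $M_j$ be the Fourier multiplier with symbol $(i\xi/K)^j/(1+(\xi/K)^{2N})$. For $j<2N$, partial fractions show that its kernel $k_j$ satisfies
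$$|k_j(s)|\le\frac K{2N}\sum_{l=1}^Ne^{-Kc_l|s|},\qquad c_l=\sin\frac{(2l-1)\pi}{2N}\ge\frac1N .$$
By (3.7),
$$\int|k_j(s)|e^{(\tau+1)|s|}ds\le\frac2N\sum_lc_l^{-1}\le C\log N.$$
Hence, for all $t'$ and $j<2N$,
$$e^{\tau t'}|M_jv(t')|\le C(\log N)\,\Theta_v(t'),\qquad\Theta_v(t'):=\sup_se^{-|s-t'|+\tau s}|v(s)|.$$

The symbols give the identities
$$u=M_0u+(-1)^NM_{2N}u,\qquad M_jg(s)=KM_{j+1}u(s+1)-aM_ju(s).$$
Put $U_j(s)=e^{\tau s}|M_ju(s)|$. The second identity implies
$$|U_j(s)-U_{j+1}(s+1)|\le|a|^{-1}e^{\tau s}|M_jg(s)|.$$
Use this $N$ times to pass from $U_0(t)$ to $U_N(t+N)$, and $N$ times to pass from $U_{2N}(t)$ to $U_N(t-N)$. We obtain
$$e^{\tau t}|u(t)|\le C\log N\Big(\Theta_u(t+N)+\Theta_u(t-N)+N\max_{|t'-t|\le N}\Theta_g(t')\Big).\tag{3.8}$$

Let $E(s)=\varphi(s)-\varphi(t)-\tau(s-t)\ge0$ and $\sigma=\min_{[t/2,2t]}\varphi''$. For $v=u$ or $v=g$, both of which vanish before time $1$,
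$$e^{\varphi(t)-\tau t}\Theta_v(t')\le[v]_m\sup_{s\ge1}s^{-m}e^{-|s-t'|-E(s)}.$$
If $|t'-t|\le N$, then $s^{-m}e^{-|s-t'|/2}\le Ct^{-m}$. If $t'=t\pm N$, then either $|s-t'|\ge N/2$, or $|s-t|\ge N/2$ and hence $E(s)\ge\sigma N^2/8$. Using these bounds in (3.8), with $m+\alpha$ in place of $m$ for $g$, gives
$$t^me^{\varphi(t)}|u(t)|\le C\log N\Big(\big(e^{-N/4}+e^{-\sigma N^2/8}\big)[u]_m+Nt^{-\alpha}[g]_{m+\alpha}\Big).$$

For (W1) we have $\sigma=b/(2t)$ and $\tau\ge b\log t$. Take $N=\lceil t^{\alpha'}\rceil$ with $\frac12<\alpha'<\min(\alpha,b,1)$. For (W2) we have $\sigma=2b$ and $\tau\ge2bt$. Take $N$ large and fixed.

In both cases, for $t\ge T_1$ and uniformly in $\lambda$, condition (3.7) holds, the coefficient of $[u]_m$ is at most $\frac12$, and that of $[g]_{m+\alpha}$ is bounded. Taking the supremum over $t\ge T_1$ proves (3.6). □

**Theorem 3.5.** *If $x$ satisfies (2.3) and condition (iii) or (iv) of Theorem 2.1, then $x$ is trivial.*

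*Proof.* Let $\gamma(t)$ be the coefficient of $|x_t|_\infty$ in the assumed bound. We choose the weight as follows.

- Under (iii) with gap $\delta$, use (W1) with $\nu/(2\delta)<b<p/\nu$ and $\frac12<\alpha<\delta b/\nu$. Then $\omega(\varphi'(t))\le Ct^{-\delta b}$ for large $t$.
- Under (iii) for a pure equation, use (W1) with $\frac12<\alpha=b<p/\nu$. Here $\omega=0$.
- Under (iv), use (W2) with $b$ smaller than the constant in Lemma 3.3(ii).

In each case, Lemma 3.3 shows that the truncation $u$ has all $[u]_m$ finite. Moreover,
$$t^{\nu\alpha}\big(\gamma(t+1)+\omega(\varphi'(t))\big)\to0\quad(t\to\infty),\ \text{uniformly in }\lambda\ge0.$$
Since $\varphi$ is increasing and convex, (3.1) gives, for $t\ge T+1$,
$$e^{\varphi(t)}|(S-A)u(t)|\le e^{\varphi(t)}\big(|Pu(t)|+|Ru(t)|\big)\le\big(\gamma(t+1)+\omega(\varphi'(t))\big)[u]_0 .$$
For a large fixed $T$, Lemma 3.4 therefore yields $[u]_0\le\frac12[u]_0+C_Te^{\lambda(T+1)}$. Letting $\lambda\to\infty$ gives $u=0$ on $(T+1,\infty)$. □

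The proof of Theorem 2.1 is now complete.

## 4. Consequences and optimality

### 4.1 Equations with point delays

**Corollary 4.1.** *Consider*
$$\dot x(t)=\sum_{i=0}^m\big(A_i+\tilde A_i(t)\big)x(t-h_i),\qquad0=h_0<\dots<h_m=1,$$
*with $A=A_m$ invertible and continuous $\tilde A_i(t)=o(t^{-\nu/2})$. Every nontrivial solution has a finite strict Lyapunov exponent equal to the real part of a characteristic zero. The same holds for $\dot x(t)=(I+\tilde A(t))x(t-1)$ if $\tilde A$ is continuous and $\limsup\sqrt t\,\|\tilde A(t)\|<1$.*

*Proof.* Use Theorem 2.1(i) with $\kappa$ uniform on $\{h_0,\dots,h_m\}$, and Theorem 2.1(ii) with $\kappa$ the unit mass at $1$. □

The next result shows that both statements are optimal. It also shows that the condition $p>\nu/2$ for pure equations in Theorem 2.1(iii) cannot be relaxed.

**Theorem 4.2.** *(i) For every $\nu\ge1$ there are a real invertible matrix $A$ of order $4\nu$ and a continuous real $\tilde A(t)=O(t^{-\nu/2})$ such that*
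$$\dot x(t)=(A+\tilde A(t))x(t-1)\tag{4.1}$$
*has a nontrivial small solution. Each eigenvalue of $A$ has one Jordan block, of size $\nu$.*

*(ii) For every $c_1>1$ there are a dimension $n$ and a continuous real $\tilde A$, with $\|\tilde A(t)\|\le c_1t^{-1/2}$ for large $t$, such that (4.1) with $A=I$ has a nontrivial small solution.*

*Proof.* It suffices to work for large $t$ and then translate time. We begin with a construction that will also be used in Theorem 4.3.

For $a\ne0$ and a large integer $l$, the map $s\mapsto2\pi il+\log a-\log s$ is a contraction of the disc $|s-2\pi il|\le l$. Its fixed point solves $se^s=a$ and satisfies
$$\operatorname{Im}s=2\pi l+O(1),\qquad-\operatorname{Re}s=\log(2\pi l/|a|)+O(1/l).\tag{4.2}$$

Let $\zeta_k=-\sigma_k+i\xi_k$ be any sequence with $\sigma_k=m\log k+\sigma_*+O(1/k)$, where $m\ge1$. Fix $M\ge1$ and a real $\psi\in C_c^\infty(\mathbf R)$. Define $\Phi$, $y_k$ and $\chi_k$ by
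$$\dot\Phi(t)=m\log(M\sqrt t)+\sigma_*,\qquad y_k(t)=\frac kM-\sqrt t,\qquad\chi_k(t)=e^{\sigma_kt-\Phi(t)}\psi(y_k(t)).$$
The function $e^{-\Phi}$ is small. On a time interval of fixed length only boundedly many $\chi_k$ are nonzero. For these indices,
$$\sigma_k-\dot\Phi(t)=t^{-1/2}\big(my_k+O(1/M)+o(1)\big)\qquad(t\to\infty),\tag{4.3}$$
where the constant in $O(1/M)$ is independent of $M$ and $\psi$. For $j\ge1$, the $j$-th derivatives of $\sigma_kt-\Phi$ and of $y_k$ are thus $O(t^{-j/2})$. Consequently, for fixed $j\ge0$ and bounded $\theta$, uniformly in $k$,
$$|e^{\zeta_kt}\chi_k^{(j)}(t+\theta)|\le Ct^{-j/2}e^{-\Phi(t)}.\tag{4.4}$$
Also, whenever $\zeta e^\zeta=a$,
$$(S-a)(e^{\zeta t}\chi)=e^{\zeta t}\Big(a\int_0^1\dot\chi(t+\theta)d\theta+e^\zeta\dot\chi(t+1)\Big).\tag{4.5}$$

We construct complex vector functions and identify $\mathbf C^n$ with $\mathbf R^{2n}$. Any nowhere vanishing $C^1$ function $x$ then solves (4.1) with
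$$\tilde A(t+1)=\frac{(S-A)x(t)\;x(t)^{\mathsf T}}{|x(t)|^2},\qquad\|\tilde A(t+1)\|=\frac{|(S-A)x(t)|}{|x(t)|}.\tag{4.6}$$

(i) Put $a_k=(-1)^ke^{i\pi/4}$, and let $\zeta_k$ be given by (4.2) with $a=a_k$ and $l=k$. Take $m=M=1$. Let $\psi$ be supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$.

Let $X_0$ and $X_1$ be the sums of $e^{\zeta_kt}\chi_k$ over even and odd $k$, respectively. At each time, each sum has at most one nonzero term, and some $k$ has $\psi(y_k)=1$. Let $x$ have the components $(S-a_j)^lX_j$, for $j=0,1$ and $0\le l<\nu$. Then $e^{-\Phi}\le|x|\le Ce^{-\Phi}$.

Let $A$ be the direct sum of the Jordan blocks of size $\nu$ with eigenvalues $a_0$ and $a_1$. The only nonzero components of $(S-A)x$ are $(S-a_j)^\nu X_j$. By (4.4) and (4.5), these are $O(t^{-\nu/2}e^{-\Phi})$. The real form of $A$ has the four distinct eigenvalues $\pm e^{\pm i\pi/4}$, so (4.6) proves (i).

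(ii) Let $\zeta_k$ be given by (4.2) with $a=1$ and $l=k$, so that $m=1$. Take $n>M\operatorname{diam}(\operatorname{supp}\psi)+2$. With $\mathbf e_0,\dots,\mathbf e_{n-1}$ the standard basis, put
$$x(t)=\sum_ke^{\zeta_kt}\chi_k(t)\,\mathbf e_{k\bmod n}.$$
For large $t$, the indices that are active on $[t,t+1]$ have distinct residues modulo $n$. In particular $|x|^2=e^{-2\Phi}\sum_k\psi(y_k)^2$.

For these indices $e^{\zeta_k}=O(t^{-1/2})$. So (4.4) and (4.5) give
$$(S-1)(e^{\zeta_kt}\chi_k)=e^{\zeta_kt}\dot\chi_k+O(t^{-1}e^{-\Phi}).$$
By (4.3) and $\dot y_k=-\frac12t^{-1/2}$,
$$\sqrt t\,\frac{|(S-I)x|}{|x|}\le\left(\frac{\sum_k\big(y_k\psi(y_k)-\frac12\psi'(y_k)\big)^2}{\sum_k\psi(y_k)^2}\right)^{1/2}+\frac CM+o(1).$$
After division by $M$, both sums are Riemann sums of mesh $1/M$. As $M\to\infty$, the first term on the right therefore tends, uniformly in $t$, to $\|y\psi-\frac12\psi'\|_{L^2}/\|\psi\|_{L^2}$.

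This quotient equals $1$ for $\psi(y)=e^{-y^2}$. Choose a smooth truncation of the Gaussian for which it is less than $c_1$, then choose $M$ large, and then $n$. Formula (4.6) proves (ii). □

### 4.2 Equations with point and distributed delays

If distributed perturbations are allowed, small solutions appear at the rate $t^{-1/2}$ for every limiting equation with a gap and no Volterra term. This includes real scalar equations.

**Theorem 4.3.** *Suppose that (2.1) satisfies H.1, has a gap, and has $V=0$. Let $\kappa$ be Lebesgue measure on $[0,1]$. There is a continuous $f$, linear in $\phi$, such that (2.2) has a nontrivial small solution and, for large $t$,*
$$|f(t,\phi)|\le Ct^{-1/2}|\phi|_\infty,\qquad|f(t,\phi)|\le Ct^{-1/2}(\log t)^{1/2}|\phi|_\kappa .$$
*If $\eta$ is real, then $f$ and the solution can be taken real.*

*Proof.* Let $Av=av$ with $|v|=1$, and let $s$ be given by (4.2). Then $|D(s)v|\le\omega(-\operatorname{Re}s)\le Cl^{-\delta}$. By Lemma 2.3(ii), there is a characteristic zero within distance $Cl^{-\delta/\nu}$ of $s$.

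Take $l=k^m$ with an integer $m\ge\max(2,\nu/\delta)$. This gives characteristic zeros $\zeta_k$ with
$$\sigma_k=m\log k+\sigma_*+O(1/k),\qquad\xi_k=2\pi k^m+O(1).$$
Choose unit vectors $v_k\in\ker D(\zeta_k)$. With $M=1$ and $\psi$ as in Theorem 4.2(i), put $x=\sum_ke^{\zeta_kt}\chi_kv_k$.

Since $D(\zeta_k)v_k=0$, the $k$-th term contributes to $Px(t)$ the vector
$$e^{\zeta_kt}\Big(\zeta_ke^{\zeta_k}\big(\chi_k(t+1)-\chi_k(t)\big)+e^{\zeta_k}\dot\chi_k(t+1)-\int e^{\zeta_k\theta}\big(\chi_k(t+\theta)-\chi_k(t)\big)d\rho(\theta)\Big)v_k .$$
The numbers $\zeta_ke^{\zeta_k}$ are bounded and $\rho$ is carried by $(0,1]$. Hence (4.4) gives $|Px(t)|\le Ct^{-1/2}e^{-\Phi(t)}$.

On $I_t=[t,t+1/\log t]$, the function $\Phi$ varies by $O(1)$ and each $\psi(y_k)$ varies by $o(1)$. The active frequencies $\xi_k$, and their differences, have size at least $c\sqrt t$. The cross terms in $|x|^2$ therefore have mean $o(e^{-2\Phi(t)})$ on $I_t$, and
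$$\int_{I_t}|x|^2\ge c\,|I_t|\,e^{-2\Phi(t)}.$$
The same argument gives this bound for $\operatorname{Re}x$, which we use in place of $x$ when $\eta$ is real. Define
$$f(t+1,\phi)=Px(t)\,\frac{\int_{I_t}x(s)^*\phi(s-t-1)\,ds}{\int_{I_t}|x(s)|^2ds}.$$
Then $f(t+1,x_{t+1})=Px(t)$, so $x$ solves (2.2) after a translation of time. Both bounds on $f$ follow from the Cauchy–Schwarz inequality. □

**Remark 4.4.** By Theorem 4.3, the power $\frac12$ in Theorem 2.1(i) is optimal for each individual equation with $\nu=1$, a gap and $V=0$. This covers every scalar equation with finitely many point delays that satisfies H.1.

For the limiting equation $\dot x(t)=A_0x(t)+Ax(t-1)$, with $A$ invertible and having simple eigenvalues, Theorems 2.1(iii) and 4.3 give an exact criterion. Every perturbation with $|f(t,\phi)|=O(t^{-p})|\phi|_\infty$ is free of nontrivial small solutions if and only if $p>\frac12$.

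We do not claim that the power $\nu^2/(2\delta)$ is optimal in the other non-pure cases, or that the exponential rate in (iv) is optimal. The borderline value $c_1=1$ in (ii), and the best constant in a fixed dimension, are not determined here. □
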